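\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\nuGL}{\nu_{\mathrm{GL}}}

\title{Selection without estimation: the sharp threshold of the Group Lasso in generalized linear models with large groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Can the Group Lasso find the relevant groups of a generalized linear model from too few observations to estimate their coefficients? We consider linear, logistic and Poisson regression with Gaussian covariates and $m$ equally strong groups among $G$, all of size $d\gg\log G$. Exact selection occurs at a sample size of order $m\sqrt{d\log G}$, far below the number $md$ of active coefficients. We find the sharp constant for the Group Lasso path, a data-driven tuning that attains it, and the sharp constant for the best possible procedure. The two constants coincide for linear and logistic regression and always differ for Poisson regression. The reason is that the Group Lasso thresholds marginal statistics of a transformed response, and only in the Poisson case does the transformation change shape along the path. For strong Poisson signals, the path can start with false groups and later become exactly correct.
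\end{abstract}

\section{\textbf{Introduction}}

When a regression model has more covariates than observations, one usually wants both to estimate the coefficients and to decide which covariates matter. The Lasso \cite{Tib} addresses both aims with one convex program. For covariates that come in known groups, such as the genes of a pathway, the Group Lasso of Yuan and Lin \cite{YL} plays the same role.

Its estimation error is well understood. Huang and Zhang \cite{HZ} and Lounici, Pontil, van de Geer and Tsybakov \cite{LPGT} treated linear regression, Meier, van de Geer and B\"uhlmann \cite{MGB} logistic regression, and Blaz\`ere, Loubes and Gamboa \cite{BLG} generalized linear models, with Poisson regression as their main example. Selection was studied by Bach \cite{Bach}, Nardi and Rinaldo \cite{NR}, Wei and Huang \cite{WH} and Elyaderani et al.\ \cite{Ely}. Sharp thresholds are due to Wainwright \cite{Wai} for the Lasso and to Obozinski, Wainwright and Jordan \cite{OWJ} for multivariate regression. These selection results need the active columns of the design to be linearly independent. With $m$ active groups of size $d$, this forces $n\geq md$. Poon and Peyr\'e \cite{PP} weaken the injectivity condition, in a setting where the coefficients are still recovered.

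One entry of \cite[Table I]{BLG} suggests that selection may not need estimation at all. In their eighth Poisson experiment there are 50 training observations and 60 active coefficients. The Group Lasso finds 98.8\% of them, although its $\ell_1$ error, 12.76, exceeds the error 12 of the zero vector. The experiment is not conclusive, because the irrelevant covariates have a smaller variance and many of them are selected too. We therefore ask the question for a standardized design. How many observations does the Group Lasso need to return exactly the right groups, and can anything do better?

For screening rules, the relevant scale is known. A squared group norm of order $\sqrt{d\log G}$ governs selection among $G$ large groups in the Gaussian sequence model; see Kolar, Lafferty and Wasserman \cite{KLW} and Butucea, Mammen, Ndaoud and Tsybakov \cite{BMNT}. The closest work is that of Ramesh, Murthy and Tyagi \cite{RMT}. They observe $d$ random vectors with a common support, each through its own $n/d$ linear measurements. When $(\log m)^2\leq n/d<m/2$, they show that $n\asymp m\sqrt{d\log G}$ is necessary, and sufficient for a correlation screening rule. Their result holds up to constants, and concerns neither the Group Lasso nor nonlinear models.

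We prove that the Group Lasso has the sharp threshold $n=2\nuGL m\sqrt{d\log G}$, with $\nuGL$ given by a one-dimensional formula. We also prove that the sharp threshold over all procedures is
\[
n=\frac{2m\sqrt d\,(\sqrt{\log G}+\sqrt{\log m})}{\operatorname{Var}\E(Z\mid Y)},
\]
where $Z$ is the standardized linear predictor. At these sample sizes no estimator is asymptotically better than zero. To our knowledge neither threshold was known, even for linear regression.

Section~\ref{s:model} introduces the model and the estimator. Section~\ref{s:main} describes the path and gives the two thresholds. Section~\ref{s:appl} compares them in the three models. The longer proofs are in the appendices.

\section{\textbf{Group selection for generalized linear models}}\label{s:model}

\subsection{\textbf{The model}}

We observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$, where $X=(X^1,\dots,X^G)$ and $X^g\in\mathbb R^d$. Given $X$, the response has density $\exp(y\theta-\psi(\theta))$ with respect to a fixed probability measure, with $\theta={\beta^*}^TX$. The function $\psi$ is one of
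\[
\theta^2/2\ \ \text{(linear)},\qquad \log\frac{1+e^\theta}{2}\ \ \text{(logistic)},\qquad e^\theta-1\ \ \text{(Poisson)}.
\]
Let $H^*=\{g:\beta^{*g}\neq0\}$ and $m=|H^*|$. We write $\|\cdot\|$ for Euclidean and operator norms. The quantities $G,d,m,\beta^*$ depend on $n$, and we assume the following.
\begin{itemize}
\item (H.1): $X$ is a standard Gaussian vector.
\item (H.2): $\|\beta^*\|=R>0$ is fixed, and $\pi_g:=\|\beta^{*g}\|^2/R^2\leq K/m$ for a fixed $K$.
\item (H.3): $m\to\infty$, $n\leq G$, $\log G=o(d)$, and
\[
\frac{n}{2m\sqrt{d\log G}}\to\nu\in(0,\infty),\qquad \sqrt{\frac{\log m}{\log G}}\to\kappa\in[0,1].
\]
\end{itemize}
The signal is \emph{balanced} if $\pi_g=1/m$ on $H^*$. Put $L=\log G$, $k=n/m$ and $\alpha=n/(md)=k/d$. By (H.3),
\begin{equation}\label{scales}
2\sqrt{dL}\sim k/\nu,\qquad \alpha\to0,\qquad L=o(k),\qquad d=o(n^2).
\end{equation}
Let $Z={\beta^*}^TX/R$. The law of $(Z,Y)$ does not depend on $n$ and has moments of all orders. We denote by $\bY,\bZ\in\mathbb R^n$ the sample vectors, by $\bX$ the design, and by $\bX_g$ its $n\times d$ blocks. Scalar functions act on vectors coordinatewise. ``With high probability'' (w.h.p.) means with probability tending to one.

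\subsection{\textbf{The Group Lasso and its residual}}

For $\lambda>0$, a Group Lasso estimator is any minimizer $\hat\beta$ of
\[
\sum_{i=1}^n\big[\psi(\beta^TX_i)-Y_i\beta^TX_i\big]+\lambda\sum_{g=1}^G\|\beta^g\|.
\]
It selects $\hat H(\lambda)=\{g:\hat\beta^g\neq0\}$. All our statements hold for every choice of minimizer. The fit $\hat\eta=\bX\hat\beta$ is unique and continuous in $\lambda$. We set
\[
\hat z(\lambda)=\bY-\psi'(\hat\eta),\qquad \hat e(\lambda)=\hat z/\|\hat z\|,\qquad \hat q(\lambda)=\lambda^2/\|\hat z\|^2 .
\]
A superscript $S$ refers to the problem restricted to the groups in $S\subset[G]:=\{1,\dots,G\}$. Its optimality conditions are
\begin{equation}\label{kkt}
\|\bX_g^T\hat z^S\|\leq\lambda,\qquad \langle\bX_g^T\hat z^S,\hat\beta^g\rangle=\lambda\|\hat\beta^g\|\qquad(g\in S).
\end{equation}
We use two consequences. If a minimizer for $S$ is supported on $S'\subset S$, then $\hat z^{S'}=\hat z^S$. If $\|\bX_g^T\hat z^{S\setminus g}\|<\lambda$, then $\hat z^S=\hat z^{S\setminus g}$ and no minimizer for $S$ selects $g$.

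No restricted eigenvalue condition can hold for $\bX$ when $n<md$. The following comparison takes its place.

\begin{lem}\label{l:mono}
Let $z=\bY-\psi'(\eta)$ satisfy $\|\bX_g^Tz\|\leq\lambda$ for all $g\in S$. Then
\[
\langle\hat z^S-z,\eta\rangle\geq\langle\psi'(\eta)-\psi'(\hat\eta^S),\eta-\hat\eta^S\rangle\geq0 .
\]
\end{lem}
\begin{proof}
By \eqref{kkt}, $\langle\hat z^S,\hat\eta^S\rangle=\lambda\sum_g\|\hat\beta^g\|\geq\langle z,\hat\eta^S\rangle$. Now use $\hat z^S-z=\psi'(\eta)-\psi'(\hat\eta^S)$.
\end{proof}

\section{\textbf{Main Results}}\label{s:main}

\subsection{\textbf{The path and its selection threshold}}

By \eqref{kkt}, $\hat\eta$ is the image of $\hat z$ under a nonnegative combination of the matrices $\bX_g\bX_g^T$; this is the kernel form of the Group Lasso \cite{Bach}. When many more than $n$ columns take part, one expects the combination to be close to a multiple $W$ of the identity. This motivates the following definitions. For $W\geq0$, let $\zeta_W(y)$ be the unique root of
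\[
\zeta=y-\psi'(W\zeta),
\]
and put
\[
D_W(y)=\frac{W\psi''(W\zeta_W(y))}{1+W\psi''(W\zeta_W(y))},\qquad
\delta(W)=\E D_W(Y),\qquad
\rho(W)=\frac{\E[Z\zeta_W(Y)]}{\sqrt{\E\zeta_W(Y)^2}} .
\]
In the sample, write $D_W$ for the diagonal matrix with entries $D_W(Y_i)$, and let
\[
z_W=\zeta_W(\bY),\quad \ell_W=\|z_W\|,\quad e_W=z_W/\ell_W,\quad \rho_n(W)=\bZ^Te_W/\sqrt n,\quad \lambda_W=\sqrt d\,\ell_W .
\]
The function $\lambda_W$ decreases continuously to $0$, so $W$ parametrizes the path below $\lambda_0$. Finally let $T_g(e)=\|\bX_g^Te\|^2$. We first describe these marginal statistics.

\begin{prop}\label{p:marg}
Assume (H.1--3) and let $N_g=T_g(e_W)-d-n\pi_g\rho_n(W)^2$. W.h.p., uniformly in $W\geq0$ and for both signs,
\[
\max_{g\notin H^*}(\pm N_g)=k/\nu+o(k),\qquad \max_{g\in H^*}(\pm N_g)=\kappa k/\nu+o(k),
\]
and the averages of $|N_g|$ over $H^*$ and over its complement are $o(k)$. In particular $T_g(e_W)=d+O(k)$ for all $g$.
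\end{prop}

For $W>0$ define $\tau_S(W)$ by
\begin{equation}\label{tau}
\sum_{g\in S}\big(T_g(e_W)-\tau_S(W)\big)_+=2\tr D_W,
\end{equation}
and write $\tau=\tau_{[G]}$. The Group Lasso thresholds the statistics $T_g(e_W)$ at this level.

\begin{theorem}\label{t:path}
Assume (H.1--3) and fix $0<W_1<W_2$. There is a sequence $\varepsilon_n\to0$ such that w.h.p., for all $W\in[W_1,W_2]$,
\[
\{g:T_g(e_W)\geq\tau(W)+\varepsilon_nk\}\ \subset\ \hat H(\lambda_W)\ \subset\ \{g:T_g(e_W)>\tau(W)-\varepsilon_nk\}.
\]
Moreover $|\hat q(\lambda_W)-\tau(W)|\leq\varepsilon_nk$ for all $W\geq W_1$.
\end{theorem}

For a balanced signal, $\tau_{H^*}\approx d+k(\rho^2-2\delta)$. Exact selection requires this level to lie above all irrelevant statistics and below all relevant ones. This leads to
\[
\nuGL:=\inf_{W>0}\ \max\left\{\frac{1}{(\rho(W)^2-2\delta(W))_+},\ \frac{\kappa}{2\delta(W)}\right\},
\]
which is finite because $\rho(0)>0=\delta(0)$. Since $\hat q$ reveals the level, it can be used for tuning. For $\varepsilon>0$ let
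\[
\hat\lambda=\inf\{\lambda>0:\hat q(\lambda)\geq q\},\qquad q=d+2(1+\varepsilon)\sqrt{d\log G}.
\]
Normalizing by the residual is the idea of the group square-root Lasso \cite{BLS}. Here $\hat q$ need not be monotone, and it matters that we take the smallest such $\lambda$. The rule uses neither $m$ nor $R$.

\begin{theorem}\label{t:gl}
Assume (H.1--3) and a balanced signal.
\begin{enumerate}
\item[(i)] If $\nu>(1+\varepsilon)\nuGL$, then $\hat H(\hat\lambda)=H^*$ w.h.p.
\item[(ii)] If $\nu<\nuGL$, then w.h.p.\ there is no $\lambda>0$ with $\hat H(\lambda)=H^*$.
\end{enumerate}
\end{theorem}

\subsection{\textbf{The threshold over all procedures}}

The \emph{uniform prior} draws $H^*$ uniformly among sets of size $m$ and puts $\beta^{*g}=Ru_g/\sqrt m$ on $H^*$, with independent $u_g$ uniform on the unit sphere. By invariance, Theorem~\ref{t:gl} also holds under this prior. Define
\[
\rho_*^2=\operatorname{Var}\E(Z\mid Y),\qquad \nu_*=(1+\kappa)/\rho_*^2 .
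\]
Let $\bar\bZ$ have entries $\E(Z_i\mid Y_i)$, and let $e_*=\bar\bZ/\|\bar\bZ\|$.

\begin{theorem}\label{t:it}
Assume (H.1), (H.3) and the uniform prior.
\begin{enumerate}
\item[(i)] If $\nu>\nu_*$, then w.h.p.\ the $m$ largest statistics $T_g(e_*)$ are those of $H^*$.
\item[(ii)] If $\nu<\nu_*$, then $\PP(\tilde H=H^*)\to0$ for every selector $\tilde H$.
\end{enumerate}
\end{theorem}

Throughout this regime, the coefficients cannot be estimated.

\begin{prop}
In the setting of Theorem~\ref{t:it}, every estimator, even one that knows $H^*$, satisfies $\E\|\tilde\beta-\beta^*\|^2\geq R^2(1-O(\alpha))$.
\end{prop}
\begin{proof}
Condition on $H^*$. For a unit vector $a$, the variable $a^T\beta^*$ is centered and sub-Gaussian with variance proxy $R^2/(md)$. By the Donsker--Varadhan formula, the squared norm of the posterior mean is at most $2R^2/(md)$ times the Kullback--Leibler divergence of the posterior from the prior. The expected divergence is the mutual information between $\beta^*$ and the data, which is at most $n\E[RZY-\psi(RZ)]=O(n)$. The Bayes risk is $R^2$ minus the expected squared norm of the posterior mean.
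\end{proof}

\section{\textbf{Applications and extensions}}\label{s:appl}

\subsection{\textbf{Linear and logistic regression}}

\begin{corollary}
For linear and logistic regression, $\nuGL=\nu_*$ for all $R$ and $\kappa$. Here $\rho_*^2$ equals $R^2/(1+R^2)$ and $4(\E ZY)^2$ respectively.
\end{corollary}
\begin{proof}
Both $\zeta_W(y)$ and $\E(Z\mid Y=y)$ are positive multiples of $y$ in the linear case. By symmetry, both are positive multiples of $y-1/2$ in the logistic case. Hence $\rho(W)\equiv\rho_*$. The function $\delta$ takes every value in $(0,1)$ by Lemma~\ref{l:scalar}, and the infimum is obtained as $2\delta\to\kappa\rho_*^2/(1+\kappa)$.
\end{proof}

In these two models the tuning rule also handles unequal groups in a simple way.

\begin{corollary}\label{c:uneq}
For linear or logistic regression under (H.1--3), suppose that $\pi_g\geq\omega/m$ on $H^*$ and $\nu\omega\rho_*^2>1+\varepsilon+\kappa$. Then $\hat H(\hat\lambda)=H^*$ w.h.p.
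\end{corollary}

This is proved together with Theorem~\ref{t:gl}.

\subsection{\textbf{Poisson regression}}

For counts, $\zeta_W(y)$ moves from $y-1$ towards a logarithmic transformation as $W$ grows.

\begin{corollary}\label{c:poi}
Consider Poisson regression under (H.1--3) with a balanced signal.
\begin{enumerate}
\item[(i)] For all $R$ and $\kappa$, we have $\nuGL>\nu_*$.
\item[(ii)] If $\kappa=0$, then as $R\to\infty$,
\[
\frac1{\nuGL}\to\E\big[(Z^2-2)\mathbf 1_{Z>\sqrt2}\big]\approx0.129,\qquad
\frac1{\nu_*}\to\frac12+\frac1\pi\approx0.818 .
\]
\item[(iii)] If $\kappa=0$ and $\nuGL<\nu<(e^{2R^2}-e^{R^2/2}+1)/(R^2e^{R^2})$, then w.h.p.\ the first group to enter the path is irrelevant, and a later point of the path selects exactly $H^*$.
\end{enumerate}
\end{corollary}

Thus for strong signals and $\kappa=0$, the Group Lasso needs about $6.35$ times the optimal sample size. Screening with the score at zero, which is what the top of the path does, loses a factor of order $e^{R^2}/R^2$.

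\begin{proof}
(i) The maximum defining $\nuGL$ is at least $(1+\kappa)/\rho(W)^2$, and it is infinite outside the compact interval $\{\delta\leq1/2\}$. So it suffices to show $\rho(W)^2<\rho_*^2$ for each $W\geq0$. By Cauchy--Schwarz, equality would make $\zeta_W(Y)$ proportional to $\E(Z\mid Y)$. But $\zeta_W(1)=0$, whereas $\E(Z\mid Y=1)<0$ because $t-e^t<-t-e^{-t}$ for $t>0$.

(ii) Here $1/\nuGL=\sup_W(\rho^2-2\delta)$. As $R\to\infty$, we have $R^{-1}\log_+Y\to Z_+$ in $L^2$. Write $W=e^{-Ra_R}$ and pass to a subsequence along which $a_R\to a\in[-\infty,\infty]$. The number $t=W\zeta_W(Y)$ solves $t/W+e^t=Y$, and $|t|\leq W+\log_+Y$.

Suppose $0<a<\infty$. On $\{Z<a\}$, $|t|\leq W|Y-1|\to0$ in probability, so $We^t\to0$. On $\{Z>a\}$, $t/W=o_P(Y)$, so $t/R\to Z$ and $We^t\to\infty$. Hence
\[
\rho^2\to\E[Z^2\mathbf 1_{Z>a}],\qquad\delta\to\PP(Z>a).
\]
If $a\leq0$, monotonicity of $\delta$ gives $\liminf\delta\geq1/2$, so $\limsup(\rho^2-2\delta)\leq0$. If $a=\infty$, fix $b>0$. Then $\E[\zeta_W^2\mathbf 1_{Z\leq b}]\leq\E[(Y-1)^2\mathbf 1_{Z\leq b}]=O(e^{2Rb})$. Comparison with the larger parameter $e^{-R(b+1)}$ gives $\E\zeta_W^2\geq e^{2R(b+1)}$ for large $R$. Thus $\limsup\rho^2\leq\E[Z^2\mathbf 1_{Z>b}]$ for every $b$, and $\rho\to0$. The best value is therefore $a=\sqrt2$.

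Next let $V=Z_+-\sqrt{2/\pi}\,\mathbf 1_{Z\leq0}$, the $L^2$ limit of $R^{-1}\log_+Y-\sqrt{2/\pi}\,\mathbf 1_{Y=0}$. This gives $\limsup(1-\rho_*^2)\leq\E(Z-V)^2$. Conversely, $1-\rho_*^2\geq\PP(Y=0)\operatorname{Var}(Z\mid Y=0)\to\E(Z-V)^2$. Finally $1-\E(Z-V)^2=1/2+1/\pi$.

(iii) Since $\zeta_0(y)=y-1$, the upper bound on $\nu$ equals $1/\rho(0)^2$. The first group to enter maximizes $T_g(e_0)$, so it is irrelevant by Proposition~\ref{p:marg}. The rest is Theorem~\ref{t:gl}(i).
\end{proof}

\section{\textbf{Conclusion}}

With large groups, the Group Lasso selects exactly the right model long before its coefficients can be estimated. Its sample size is optimal, including the constant, for linear and logistic regression. For Poisson regression it has the optimal order and a strictly larger constant. The results are asymptotic and require equal group sizes, and the two-sided thresholds require equal group norms. We also use independent Gaussian covariates, so correlated designs and the bounded designs of \cite{BLG} remain open.

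\appendix
\section{\textbf{Proof of Theorems \ref{t:path} and \ref{t:gl}}}

Estimates hold w.h.p., uniformly in $g$, $W$ and $\lambda$. For vectors, $o(\cdot)$ and $O(\cdot)$ refer to the Euclidean norm. Constants $c,C$ may depend on $R,K,\nu$, and also on $W_1$ in statements restricted to $W\geq W_1$.

\subsection{\textbf{The main steps of the proof}}

We start with two lemmata, proved in Section~\ref{s:tech}.

\begin{lem}\label{l:scalar}
\begin{enumerate}
\item[(a)] As $W$ goes from $0$ to $\infty$, $\zeta_W(y)$ keeps its sign, $|\zeta_W(y)|$ decreases to $0$, $|W\zeta_W(y)|$ is nondecreasing, and $D_W(y)$ increases from $0$ to $1$. The functions $\rho,\delta$ are continuous. Uniformly on compact sets, $\ell_W^2/n$, $\rho_n(W)$ and $\tr D_W/n$ converge in probability to $\E\zeta_W(Y)^2$, $\rho(W)$ and $\delta(W)$.
\item[(b)] For every $\eta\in(0,1)$, the half-line splits into at most $C\eta^{-3}$ intervals, depending only on $\bY$, on each of which $e_W$ and $\tr D_W/n$ vary by at most $\eta$.
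\item[(c)] Fix $W_1>0$ and put $\psi_i''=\psi''(Wz_{W,i})$. For $W\geq W_1$ we have $W\psi_i''\geq c$. In the logistic and Poisson cases, also $|z_{W,i}|+\ell_W/\sqrt n\leq C\psi_i''$.
\end{enumerate}
\end{lem}

\begin{lem}\label{l:loo}
Let $\mathcal T_g$ consist of all $e_W$, $W\geq0$, and all $\hat e^{S\setminus g}(\lambda)$ with $S\in\{H^*,[G]\}$, $1\leq\lambda\leq n^2$ and $1\leq\|\hat z^{S\setminus g}(\lambda)\|\leq n$. Then for all $g$ and all $e,e'\in\mathcal T_g$,
\[
|T_g(e)-T_g(e')|\leq Ck\|e-e'\|+1 .
\]
\end{lem}

The main step is to construct an approximate solution of the optimality conditions. This is a variant of the primal--dual witness method \cite{Wai} that works with the residual and inverts no Gram matrix.

\begin{prop}\label{p:cert}
Fix $W_1>0$ and $S\in\{H^*,[G]\}$. For every $W\geq W_1$ there are a probability vector $(w_g)_{g\in S}$ and $f\in\mathbb R^n$ such that $\tilde e=e_W-D_Wf$ and $\bK=d^{-1}\sum_gw_g\bX_g\bX_g^T$ satisfy
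\begin{gather}
\|f\|+\|\bK-I\|\leq C\sqrt\alpha,\qquad \|f\|_\infty\leq\alpha^{1/4}/\sqrt n,\qquad\|\tilde e\|=1+o(\sqrt\alpha),\label{c1}\\
\bK\tilde e=\tilde e+f+o(\sqrt\alpha),\label{c2}\\
\|\bX_g^T\tilde e\|^2=\|\tilde e\|^2\big(\min\{T_g(e_W),\tau_S\}+o(k)\big)\qquad(g\in S).\label{c3}
\end{gather}
Moreover $\tau_S=d+O(k)$, and $T_g(e_W)\geq\tau_S-o(k)$ whenever $w_g>0$.
\end{prop}

\begin{prop}\label{p:norm}
In the same setting, let $S'\subset S$ contain the support of $w$. Then $\hat z^{S'}(\lambda_W)=z_W+o(\ell_W)$ and $\hat q^{S'}(\lambda_W)=\tau_S(W)+o(k)$.
\end{prop}
\begin{proof}
Write $\ell,D,\lambda$ for $\ell_W,D_W,\lambda_W$. Choose $s>0$ so that $z=s\ell\tilde e$ satisfies $\max_{g\in S}\|\bX_g^Tz\|=\lambda$. By \eqref{c3} and \eqref{c1},
\begin{equation}\label{qz}
\lambda^2/\|z\|^2=\tau_S+o(k),\qquad s=1+o(\sqrt\alpha).
\end{equation}
Define $\Delta_i=(z_{W,i}-z_i)/\psi_i''$. We have $D_{ii}/\psi_i''=W(1-D_{ii})$ and $1/\psi_i''\leq CW$, so
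\[
\Delta=W\ell\{(I-D)f+o(\sqrt\alpha)\}.
\]
We look for $\eta$ with $\psi'(\eta_i)=\psi'(Wz_{W,i})+\psi_i''\Delta_i$, that is, $z=\bY-\psi'(\eta)$. With $\mu_i=\psi'(Wz_{W,i})$, the difference $\eta_i-Wz_{W,i}$ equals
\[
\Delta_i,\qquad \log\frac{1+(1-\mu_i)\Delta_i}{1-\mu_i\Delta_i},\qquad \log(1+\Delta_i)
\]
in the three models. In the last two, Lemma~\ref{l:scalar}(c) and \eqref{c1} give $\|\Delta\|_\infty=o(1)$. Hence $\eta$ exists and equals $Wz_W+\Delta+o(\|\Delta\|)$. By \eqref{c2}, $\eta=W(\bK z+r)$ with $\|r\|=o(\ell\sqrt\alpha)$.

Let $b=\hat z^{S'}-z$. Lemma~\ref{l:mono} gives $\langle b,\bK z\rangle\geq-\|b\|\|r\|$. On the other hand, \eqref{kkt} and \eqref{c3} give
\[
2\langle b,\bK z\rangle+b^T\bK b\leq\frac1d\sum_gw_g\big(\lambda^2-\|\bX_g^Tz\|^2\big)=o(\alpha\ell^2).
\]
These two inequalities imply first $\|b\|=o(\ell\sqrt\alpha)$, and then $\langle b,\bK z\rangle=o(\alpha\ell^2)$. As $\|\bK-I\|\leq C\sqrt\alpha$, we get $\langle b,z\rangle=o(\alpha\ell^2)$. Thus $\|\hat z^{S'}\|^2=\|z\|^2(1+o(\alpha))$. We conclude with \eqref{qz} and $d\alpha=k$.
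\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:path}]
The statement on $\hat q$ is Proposition~\ref{p:norm}. Let $W\in[W_1,W_2]$. Then $\ell_W\asymp\sqrt n$, so the size restrictions in Lemma~\ref{l:loo} are met below.

If $g$ is not selected, then $\hat e=\hat e^{[G]\setminus g}\in\mathcal T_g$. Hence $T_g(e_W)=T_g(\hat e)+o(k)\leq\hat q+o(k)=\tau+o(k)$. This gives the first inclusion.

Suppose $T_g(e_W)\leq\tau-\varepsilon_nk$, with $\varepsilon_n\to0$ slowly enough. Then $w_g=0$, and Proposition~\ref{p:norm} applies to $S'=[G]\setminus g$. By Lemma~\ref{l:loo}, $T_g(\hat e^{S'})=T_g(e_W)+o(k)<\hat q^{S'}$. So $g$ is not selected.
\end{proof}

The top of the path needs a separate estimate, also proved in Section~\ref{s:tech}.

\begin{lem}\label{l:top}
For every $\eta>0$ there is $W_1>0$ such that, for all $\lambda\geq\lambda_{W_1}$ and all $S\subset H^*$ with $|S|\geq m-1$,
\[
\|\hat e^S-e_0\|\leq\eta,\qquad \|\hat z^S\|\asymp\sqrt n,\qquad
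\Big|\frac1{|S|}\sum_{g\in S}T_g(\hat e^S)-d-k\rho(0)^2\Big|\leq\eta k .
\]
\end{lem}

\begin{proof}[Proof of Theorem~\ref{t:gl} and Corollary~\ref{c:uneq}]
From \eqref{tau},
\[
\tau_{H^*}\leq\tau\leq\max\Big\{\tau_{H^*},\max_{g\notin H^*}T_g(e_W)\Big\},\qquad
\tau\geq\tau_S\geq\frac1{|S|}\Big(\sum_{g\in S}T_g(e_W)-2\tr D_W\Big).
\]
Taking $S=[G]\setminus H^*$ and using $n\leq G$ gives $\tau\geq d-o(k)$. On compact subsets of $(0,\infty)$, Proposition~\ref{p:marg} gives
\begin{equation}\label{tauH}
\tau_{H^*}\geq d+k(\rho^2-2\delta)+o(k),\quad\text{with equality for a balanced signal.}
\end{equation}
Indeed, in the balanced case \eqref{tau} reads $(d+k\rho^2-\tau_{H^*})_+=2k\delta+o(k)$. In that case we also get
\begin{equation}\label{gap}
\min_{g\in H^*}T_g(e_W)-\tau_{H^*}=k(2\delta-\kappa/\nu)+o(k).
\end{equation}
Fix $W_2$ with $\delta(W_2)>3/4$. For all $W$, we have $\sum_{g\in H^*}(T_g(e_W)-d+k/3)_+\leq(4/3+o(1))n$. Therefore
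\begin{equation}\label{bottom}
\tau_{H^*}(W)\leq d-k/3\qquad(W\geq W_2).
\end{equation}

\emph{Success.} Suppose $\nu(\rho(W_1)^2-2\delta(W_1))>1+\varepsilon$ for some $W_1>0$. By Theorem~\ref{t:path} and \eqref{tauH}, $\hat q(\lambda_{W_1})>q$. By \eqref{bottom}, $\hat q(\lambda_W)\leq d+k/\nu+o(k)<q$ for all $W\geq W_2$. Hence $\hat\lambda=\lambda_{\hat W}$ with $\hat W\in[W_1,W_2]$, and by continuity $\tau(\hat W)=q+o(k)$. This exceeds every irrelevant statistic by a multiple of $k$. So no irrelevant group is selected, and $\tau(\hat W)=\tau_{H^*}(\hat W)$.

In Theorem~\ref{t:gl}(i), such a $W_1$ exists with $2\delta(W_1)>\kappa/\nu$. Since $\delta$ increases, \eqref{gap} shows that all of $H^*$ is selected. In Corollary~\ref{c:uneq}, any small $W_1$ works. Every relevant statistic is then at least $d+k(\omega\rho_*^2-\kappa/\nu)+o(k)$, which exceeds $q$ by a multiple of $k$.

\emph{Failure.} Let $\nu<\nu'<\nuGL$ and suppose $\hat H(\lambda)=H^*$, so that $\hat z=\hat z^{H^*}$. Take a small $\eta$ and $W_1<W_2$ as in Lemma~\ref{l:top}.

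If $\lambda=\lambda_W$ with $W\geq W_1$, Proposition~\ref{p:norm} for both choices of $S$ gives $\tau=\tau_{H^*}+o(k)$. For $W\geq W_2$, this contradicts \eqref{bottom} and $\tau\geq d-o(k)$. For $W\in[W_1,W_2]$, Theorem~\ref{t:path}, \eqref{tauH} and \eqref{gap} give
\[
\rho^2-2\delta\geq1/\nu-o(1),\qquad 2\delta\geq\kappa/\nu-o(1).
\]
This implies $\nuGL\leq\nu'$, a contradiction.

Now let $\lambda\geq\lambda_{W_1}$. Since some group is selected, $\lambda\leq\max_g\|\bX_g^Tz_0\|\leq n^2$, so Lemma~\ref{l:loo} applies. Suppose first $\kappa=0$. Then $\nuGL\leq\rho(0)^{-2}$, so $\rho(0)^2<1/\nu$. All constraints in $H^*$ are tight, so Lemma~\ref{l:top} gives $\hat q\leq d+k(\rho(0)^2+\eta)$. But some irrelevant group has $T_g(\hat e)\geq d+k(1/\nu-C\eta)$. For small $\eta$ this violates \eqref{kkt}.

If $\kappa>0$, let $g$ minimize $T_g(e_0)$ over $H^*$, and let $S=H^*\setminus g$. For small $\eta$,
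\[
T_g(\hat e^S)\leq d+k(\rho(0)^2-\kappa/\nu+C\eta)<d+k(\rho(0)^2-\eta)\leq\hat q^S .
\]
So no minimizer for $H^*$ selects $g$, again a contradiction.
\end{proof}

\subsection{\textbf{Proof of Proposition \ref{p:cert}}}\label{s:cert}

Rotate each group so that $\beta^{*g}$ is a nonnegative multiple of the first basis vector, and write $\bX_g=[x_g,A_g]$. Then $\bZ=\sum_g\sqrt{\pi_g}x_g$, and the matrices $A_g$ are independent of $(\bY,(x_g)_g)$. The vector $x_g-\sqrt{\pi_g}\bZ$ is Gaussian and independent of $(\bZ,\bY,(A_h)_h)$. So if $v$ is a function of the latter and of independent randomness,
\begin{equation}\label{xg}
x_g^Tv=\sqrt{\pi_g}\,\bZ^Tv+O(\sqrt L\|v\|)
\end{equation}
with probability at least $1-G^{-40}$.

A standard Gaussian $n\times p$ matrix $A$ satisfies $\|AA^T-pI\|\leq C(\sqrt{np}+n)$ with probability at least $1-2e^{-n}$ \cite[Theorem 4.6.1]{Ver}. There are $e^{o(n)}$ sets $J\subset[G]$ with $|J|\leq m$. Hence, for all of them and all $g$,
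\begin{equation}\label{op}
\Big\|\sum_{h\in J}(\bX_h\bX_h^T-dI)\Big\|\leq C\sqrt{nmd},\qquad\|(x_h)_{h\in J}\|\leq C\sqrt n,\qquad\|\bX_g\|\leq n .
\end{equation}

Apply Lemma~\ref{l:scalar}(b) with $\eta=n^{-10}$, and take one $W\geq W_1$ in each interval meeting $[W_1,\infty)$. It suffices to treat these $O(n^{30})$ points. Indeed, $D_W$ varies by at most $n^{-9}$ on an interval, by monotonicity, and the solution of \eqref{tau} is $1$-Lipschitz in the statistics (in sup norm) and in the right-hand side. Each random estimate below fails with conditional probability $O(G^{-40})$, or $e^{-c\sqrt n}$ for those not indexed by $g$. A union bound therefore applies. Fix such a point and write $e=e_W$, $D=D_W$, $P=I-ee^T$.

\emph{Step 1: the action of $\bK$ on $e$.} Let $v_g=A_g^Te$, so that $\|v_g\|^2=d+O(k)$. Put
\[
h_g=PA_gv_g/\|v_g\|+\gamma_ge,
\]
with additional independent standard normals $\gamma_g$. Given $\mathcal G=\sigma(\bY,(x_g)_g,(v_g)_g)$, the $h_g$ are independent $N(0,I_n)$ vectors.

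Let $w$ be any $\mathcal G$-measurable probability vector with $\max_gw_g\leq C/m$. It is a convex combination of uniform distributions on sets of size $\lfloor m/C\rfloor$. So \eqref{op} and \eqref{xg} give
\[
\|\bK-I\|\leq C\sqrt\alpha,\qquad\Big\|\frac1d\sum_gw_g(x_g^Te)x_g\Big\|\leq C\frac{\sqrt n\sqrt{mk}}{md}=C\alpha .
\]
Set $f^0=d^{-1}\sum_gw_g\|v_g\|h_g$. Given $\mathcal G$, its entries are independent $N(0,\sigma^2)$ with $\sigma^2\leq C/(md)=C\alpha/n$. In particular $e^Tf^0=O(\sigma\sqrt L)=o(\sqrt\alpha)$. Since $A_gv_g=\|v_g\|^2e+\|v_g\|Ph_g$, we obtain
\begin{equation}\label{step1}
\bK e=e+f^0+o(\sqrt\alpha),\qquad\|f^0\|^2\leq C\alpha,\qquad\|f^0\|_4^2\leq C\alpha/\sqrt n .
\end{equation}
The last two bounds come from Gaussian concentration.

\emph{Step 2: the choice of $w$ and $f$.} Let $T_g'=\|v_g\|^2+\pi_g(\bZ^Te)^2$, which equals $T_g(e)+o(k)$ by \eqref{xg}. Let $\tau'=\tau_S+o(k)$ solve \eqref{tau} for these statistics. Since $T_g'=d+O(k)$ and $|S|\geq m$, we have $\tau'=d+O(k)$. Put
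\[
y_g=(T_g'-\tau')_+=O(k),\qquad w_g=\frac{y_g}{2\tr D}\leq\frac Cm .
\]
Let $f$ be $f^0$ with its entries clipped at $\pm\alpha^{1/4}/\sqrt n$. Then $\|f-f^0\|^2\leq n\alpha^{-1/2}\|f^0\|_4^4=o(\alpha)$. The entries of $f$ are independent, symmetric and sub-Gaussian, so $e^TDf=O(\sigma\sqrt L)=o(\sqrt\alpha)$. With \eqref{step1}, this proves \eqref{c1} and \eqref{c2}.

\emph{Step 3: the constraints.} Write $\tilde e=ae+u$, with $u=-PDf$ and $a=1+o(1)$. Gaussian integration by parts gives
\[
\E[h_g^TDf\mid\mathcal G]=\frac{w_g\|v_g\|}{d}\,\tr D\ \PP(f_1=f_1^0\mid\mathcal G)=\frac{y_g+o(k)}{2\sqrt d}.
\]
By Bernstein's inequality, $h_g^TDf$ is within $C\sigma\sqrt{nL}=O(\sqrt{\alpha L})$ of this mean. Inserting $P$ changes it by $\gamma_ge^TDf=O(\sqrt{\alpha L})$. As $\sqrt L\asymp k/\sqrt d$,
\[
h_g^Tu=-\frac{y_g+o(k)}{2\sqrt d}.
\]
The component of $A_g^Tu$ along $v_g$ is $h_g^Tu$. The rest has squared norm $\|u\|^2\chi_g$, where $\chi_g$ is $\chi^2_{d-2}$ given $\mathcal G$ and $(h_{g'})_{g'}$. Therefore
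\[
\|A_g^T\tilde e\|^2=\|\tilde e\|^2\|v_g\|^2+2a\|v_g\|h_g^Tu+(h_g^Tu)^2+\|u\|^2(\chi_g-\|v_g\|^2).
\]
The second term is $-y_g+o(k)$, and the last two are $O(\alpha k)$. The vector $\tilde e$ depends on $(x_g)_g$ only through $(\bZ,\bY)$, so \eqref{xg} gives $(x_g^T\tilde e)^2=\pi_g(\bZ^Te)^2+o(k)$. Since $T_g'-y_g=\min\{T_g',\tau'\}$, \eqref{c3} follows.\qed

\subsection{\textbf{Proofs of the technical lemmata}}\label{s:tech}

\begin{proof}[Proof of Lemma~\ref{l:scalar}]
(a) The claims on $\zeta_W$ and $t=W\zeta_W$ follow from $\zeta_W+\psi'(t)=y$. The quantity $W\psi''(t)$ equals $W$ in the linear case and $|t|(1-|\zeta_W|)$ in the logistic case. In the Poisson case it equals $|t|$ if $y=0$, and $We^t$ with $0\leq t\leq\log y$ if $y\geq1$. Each of these increases to infinity. Continuity follows by dominated convergence. For $W\leq W'$, coordinatewise monotonicity gives
\begin{equation}\label{inc}
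\|z_W-z_{W'}\|^2\leq\ell_W^2-\ell_{W'}^2,\qquad\|Wz_W-W'z_{W'}\|^2\leq(W'\ell_{W'})^2-(W\ell_W)^2 .
\end{equation}
Uniform convergence now follows from the law of large numbers on a finite grid.

(b) The monotone function $\tr D_W/n$ needs $O(1/\eta)$ cuts. The vector $e_W$ is constant except in the Poisson case. There, $\ell_W^2\asymp n$ on $[0,1]$, so $C\eta^{-2}$ cuts suffice by \eqref{inc}. On $[1,\infty)$, cut each time $(W\ell_W)^2$ grows by a factor $1+c\eta^2$, until $W\ell_W\geq C\sqrt n/\eta$. The coordinates of $Wz_W$ with $Y_i\geq1$ have norm at most $\|\log_+\bY\|=O(\sqrt n)$, and the others are all equal. So no further cut is needed.

(c) The linear case is clear. Otherwise let $a=|\zeta_W(0)|$, so that $Wa\geq c$ by (a). In the logistic case, $|z_{W,i}|=a\leq1/2$ and $\psi_i''=a(1-a)$. In the Poisson case, $\psi_i''\geq a$, with $\psi_i''=|z_{W,i}|=a$ if $Y_i=0$. If $Y_i\geq1$, then $z_{W,i}=t/W\leq e^t/W_1=\psi_i''/W_1$. Finally $\ell_W^2\leq na^2+W^{-2}\|\log_+\bY\|^2\leq Cna^2$.
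\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:loo}]
The set $\mathcal T_g$ is determined by $\mathcal F_g=\sigma(\bY,(\bX_h)_{h\neq g})$. We first show that it has an $n^{-10}$-net of size $n^C$. For the $e_W$ this is Lemma~\ref{l:scalar}(b). Consider two solutions of one restricted problem, at $\lambda$ and $\lambda'$, with values $M$ and $M'$ of $\sum_h\|\hat\beta^h\|$. Comparison with $\beta=0$ gives $M,M'\leq\sum_i(1+Y_i^2)\leq n^2$. By \eqref{kkt},
\[
\langle\psi'(\hat\eta)-\psi'(\hat\eta'),\hat\eta-\hat\eta'\rangle\leq(\lambda-\lambda')(M'-M).
\]
Between the two fits, $\psi''\leq1+|\psi'|\leq3n$. Thus $\|\hat z-\hat z'\|^2\leq3n^3|\lambda-\lambda'|$, which gives the net. By \eqref{op}, it suffices to prove the bound for pairs $e,e'$ of net points. For these,
\[
T_g(e)-T_g(e')=\langle A_g^T(e-e'),A_g^T(e+e')\rangle+x_g^T(e-e')\ x_g^T(e+e').
\]
The matrix $A_g$ is independent of $\mathcal F_g$, and $e-e'\perp e+e'$. So the first term is $\|e-e'\|\|e+e'\|$ times the inner product of two independent $N(0,I_{d-1})$ vectors. By Bernstein's inequality and a union bound, it is at most $C\sqrt{dL}\|e-e'\|$ in absolute value.

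Given $\mathcal F_g$, the coordinates of $x_g$ are independent. Their densities have the form $e^{-V}$ with $V''\geq1$, because $\psi$ is convex. Such laws are sub-Gaussian about their means with variance proxy $1$ \cite[Chapter 5]{BGL}. Let $\xi=\bY-\psi'(R\bZ)$. Integration by parts gives $\E(x_g\mid\mathcal F_g)=R\sqrt{\pi_g}\,\E(\xi\mid\mathcal F_g)$. The coordinates of $\E(\xi\mid\mathcal F_g)$ are i.i.d.\ with bounded fourth moment. By Chebyshev's inequality, its squared norm is at most $Cn$ for all $g\in H^*$, with probability $1-O(m/n)$. Hence $|x_g^Tv|\leq C(\sqrt k+\sqrt L)\|v\|$ for all $g$ and all $v=e\pm e'$. This bounds the second term.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:marg}]
By Stirling's formula, the $\chi^2_j$ density satisfies
\begin{equation}\label{chi}
p_j(j+y)=j^{-1/2}\exp\Big(-(1+o(1))\frac{y^2}{4j}+O(1)\Big)\qquad(j\to\infty,\ y=o(j)).
\end{equation}
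With the Chernoff bound, this shows that the extremes of $M$ independent $\chi^2_{d-1}$ variables are $d\pm(2+o_P(1))\sqrt{d\log M}$ when $1\ll\log M\ll d$. Their average absolute deviation from $d$ is $O_P(\sqrt d)=o_P(k)$. For one $\bY$-measurable unit vector $e$, \eqref{xg} gives
\begin{equation}\label{fixed}
T_g(e)=\|A_g^Te\|^2+\pi_g(\bZ^Te)^2+o(k),
\end{equation}
and the $\|A_g^Te\|^2$ are independent $\chi^2_{d-1}$. This proves the claims at any fixed number of $\bY$-measurable values of $W$. By Lemmas~\ref{l:scalar}(b) and \ref{l:loo}, they extend to all $W$ with error $C\eta k$, for every fixed $\eta>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:top}]
Let $W_1\leq1/2$; the constants here do not depend on it. Let $w$ be uniform on $S$ and put $E=\bK-I$. Step 1 of Section~\ref{s:cert} does not use a lower bound on $W$. It therefore gives $\|E\|\leq C\sqrt\alpha$ and \eqref{step1} for all $W\leq1$ and all $m+1$ sets $S$.

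Let $\Lambda(W)=\max_{g\in S}\|\bX_g^Tz_W\|$, which equals $\lambda_W(1+O(\alpha))$. If $\lambda\geq\Lambda(0)$, then $\hat z^S=z_0$ and Proposition~\ref{p:marg} applies. Otherwise $\lambda=\Lambda(W)$ for some $W\in(0,2W_1]$. Put $b=\hat z^S-z_W$ and $\ell=\ell_W\asymp\sqrt n$. Between $Wz_{W,i}$ and $\hat\eta_i^S$ we have $\psi''\leq a_i:=1+|Y_i|+|b_i|$. So Lemma~\ref{l:mono} gives
\[
0\leq\sum_ib_i^2/a_i\leq W\langle b,z_W\rangle .
\]
By \eqref{kkt}, $(z_W+b)^T\bK(z_W+b)\leq\lambda^2/d\leq z_W^T\bK z_W+C\alpha\ell^2$. Expanding,
\[
\|b\|^2+2\langle b,z_W\rangle\leq C\alpha\ell^2+C\sqrt\alpha\,(\ell\|b\|+\|b\|^2).
\]
Hence $\|b\|^2+\langle b,z_W\rangle\leq C\alpha\ell^2$, and $\|a\|\leq C\sqrt n$. By Cauchy--Schwarz and \eqref{step1},
\[
\langle b,f^0\rangle^2\leq\Big(\sum_ib_i^2/a_i\Big)\|a\|\,\|f^0\|_4^2\leq CW\alpha^2\ell^2 .
\]
It follows that $(\hat e^S)^TE\hat e^S=e_W^TEe_W+O(\sqrt W\alpha)+o(\alpha)$. Multiplying by $d$ and using Proposition~\ref{p:marg},
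\[
\frac1{|S|}\sum_{g\in S}T_g(\hat e^S)=d+k\big(\rho(W)^2+O(\sqrt W)+o(1)\big).
\]
For small $W_1$, the lemma follows from the continuity of $\rho$ and from \eqref{inc}.
\end{proof}

\section{\textbf{Proof of Theorem \ref{t:it}}}

Write $e=e_*$. Both $\|\bar\bZ\|/\sqrt n$ and $\bZ^Te/\sqrt n$ tend to $\rho_*$ in probability. Part (i) follows from \eqref{fixed} and the extremes computed there.

For (ii), put $\vartheta=\nu/\nu_*<1$. We reveal all relevant groups but one, and arrange that the hidden one has an unusually small statistic. Draw $g_0$ uniformly in $H^*$ and set
\[
S=H^*\setminus g_0,\qquad u=u_{g_0},\qquad x=\bX_{g_0}u,\qquad\mathcal F=\sigma(S,\bX_S,\bY).
\]
Let $\Pi$ be the law of $x$ given $\mathcal F$. We write $I(\cdot\,;\cdot)$ for mutual information.

\emph{Step 1: the posterior of $x$.} We claim that
\begin{equation}\label{kl}
\E\,\KL\big(\Pi\,\|\,N(\bar\bZ/\sqrt m,I_n)\big)=o(k).
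\end{equation}
Let $\mathcal D=(S,\bX_S,x)$ and $\xi=\bY-\psi'(R\bZ)$. By Bayes' formula, the gradient of $\log(d\Pi/dN(0,I_n))$ is $Rm^{-1/2}\E(\xi\mid\bY,\mathcal D)$. Integration by parts gives $\bar\bZ=R\,\E(\xi\mid\bY)$. The Gaussian logarithmic Sobolev inequality \cite[Chapter 5]{BGL} bounds relative entropy by half the relative Fisher information. So the left side of \eqref{kl} is at most
\[
\frac{R^2}{2m}\sum_i\E\big(\E(\xi_i\mid\bY,\mathcal D)-\E(\xi_i\mid\bY)\big)^2 .
\]
For two laws, H\"older's inequality gives $|P_1\xi_i-P_2\xi_i|^2\leq(P_1\xi_i^4+P_2\xi_i^4)^{1/2}\|P_1-P_2\|_1^{3/2}$. By the Cauchy--Schwarz and Pinsker inequalities, the $i$th term is at most $C\sqrt{I(Z_i;\mathcal D\mid\bY)}$. The $Z_i$ are independent given $\bY$, and $\mathcal D\to\bZ\to\bY$ is a Markov chain. Hence $\sum_iI(Z_i;\mathcal D\mid\bY)\leq I(\bZ;\mathcal D)$, and it suffices to show $I(\bZ;\mathcal D)=o(n)$.

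Put $\bZ'=(m-1)^{-1/2}\sum_{g\in S}\bX_gu_g$. Then
\[
I(\bZ;\mathcal D)=\frac n2\log\frac m{m-1}+I(\bZ';\bX_S\mid S).
\]
Let $t_g$ be the inner product of $u_g$ with an independent copy, and let $t$ be the average of the $t_g$ over $S$. Replace $\bZ'$ by $r\bZ'+\sqrt{1-r^2}N$, with $r<1$ and $N$ an independent standard Gaussian vector. By Mehler's formula, the density of the joint law with respect to the product of its marginals then has second moment $\E(1-r^2t)^{-n}$. Jensen's inequality and lower semicontinuity as $r\uparrow1$ give
\[
I(\bZ';\bX_S\mid S)\leq\log\big(1+\E(1-t)^{-n}\big).
\]
Let $j=\lceil n/(m-1)\rceil=o(d)$. The variable $(1-t_g)/2$ has the Beta$(\frac{d-1}2,\frac{d-1}2)$ law. By the arithmetic--geometric mean inequality,
\[
\E(1-t)^{-n}\leq\big(\E(1-t_g)^{-j}\big)^{m-1}=\Big(\prod_{i=1}^j\frac{d-1-i}{d-1-2i}\Big)^{m-1}\leq e^{Cmk^2/d}=e^{Cn\alpha}.
\]
This proves \eqref{kl}.

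\emph{Step 2: a change of measure.} For $g\in H^*$ let $\chi_g=T_g(e)-(e^T\bX_gu_g)^2$. Given $\beta^*$, $\bY$ and $(\bX_gu_g)_{g\in H^*}$, these are independent $\chi^2_{d-1}$ variables. Let $J$ be the interval of length $\sqrt d$ centered at $d-2\vartheta\sqrt{d\log m}$. By \eqref{chi}, it has probability $p=m^{-\vartheta^2+o(1)}$.

Let $\PP'=\PP(\,\cdot\mid\chi_{g_0}\in J)$. On events determined by $H^*$ and the data, $\PP'$ has density $\#\{g\in H^*:\chi_g\in J\}/(mp)$ with respect to $\PP$. Its $L^1$ distance to $1$ is at most $(mp)^{-1/2}\to0$. We may therefore work under $\PP'$. The law of $(\mathcal F,x)$ is unchanged, so \eqref{kl} still holds. The variable $\chi_{g_0}$ is independent of $(\mathcal F,x)$, with density at most $d^{-1/2}m^{o(1)}$.

\emph{Step 3: reduction to one likelihood ratio.} Given $\mathcal F$, the index $g_0$ is uniform among the $M=G-m+1$ indices outside $S$. The corresponding matrices are independent given $g_0$. They have the standard Gaussian law $Q$, except for $\bX_{g_0}$, which has a density $\mathcal L$ with respect to $Q$. For any guess $\hat g$ and any $a>0$,
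\[
\PP'\big(\hat g=g_0,\ \mathcal L(\bX_{g_0})\leq a\mid\mathcal F\big)\leq\frac aM\sum_gQ^{\otimes M}(\hat g=g)\leq\frac aM .
\]
A correct selector identifies $g_0$ from $S$, and $\log M\sim L$. So it suffices to prove
\begin{equation}\label{goal}
\log\mathcal L(\bX_{g_0})\leq(\vartheta^2+o_P(1))L .
\end{equation}
In an orthonormal basis of $\mathbb R^n$ starting with $e$, let $v^T$ be the first row of $\bX_{g_0}$, let $B$ be the other rows, and write $x=(s,x')$. Factor $\mathcal L=\mathcal L_1(v)\mathcal L_2(B\mid v)$. Let $F_s$ be the density of $x'$ given $(\mathcal F,s)$ with respect to $N(0,I_{n-1})$.

By \eqref{kl} and the chain rule, $\E\log F_s(x')=o(k)$, and the law of $s$ given $\mathcal F$ has expected divergence $o(k)$ from $N(\|\bar\bZ\|/\sqrt m,1)$. The Donsker--Varadhan formula then gives $\E(s-\|\bar\bZ\|/\sqrt m)^2=o(k)$. The negative part of $\log F_s(x')$ has mean at most $1$. So there is a deterministic $\Gamma=o(k)$ with
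\begin{equation}\label{good}
s^2=k(\rho_*^2+o_P(1)),\qquad\PP'\big(F_s(x')>e^\Gamma\big)\to0 .
\end{equation}

\emph{Step 4: the first row.} We have
\[
\|v\|^2=s^2+\chi_{g_0}=d+(2\vartheta+o_P(1))\sqrt{dL}.
\]
The vector $v$ is rotation invariant under both laws, so $\mathcal L_1$ is the ratio of the two densities of $\|v\|^2$. The numerator is at most $d^{-1/2}m^{o(1)}$ by Step 2, and the denominator is given by \eqref{chi}. Thus $\log\mathcal L_1\leq(\vartheta^2+o_P(1))L$.

\emph{Step 5: the other rows.} Condition on $(\mathcal F,v,s)$ with $s^2/\|v\|^2\leq2\alpha$, which holds w.h.p. Then $u$ is uniform on $\{\|u\|=1,\ u^Tv=s\}$ and independent of $x'$. Also $Bu=x'$, and $B$ is standard Gaussian on $u^\perp$. Put $\tilde F=F_s\mathbf 1\{F_s\leq e^\Gamma\}$. The law of $B$ restricted to the event $\{F_s(x')\leq e^\Gamma\}$ has density $\tilde{\mathcal L}(B)=\E_u\tilde F(Bu)$ with respect to $Q$.

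Let $u'$ be an independent copy of $u$, and let $t=u^Tu'$. Under $Q$, the vectors $Bu$ and $Bu'$ are standard Gaussian with correlation $t$. Nelson's hypercontractive inequality \cite[Chapter 5]{BGL}, in its two-function form, gives
\[
\E_Q\big[\tilde F(Bu)\tilde F(Bu')\big]\leq\|\tilde F\|_{1+|t|}^2\leq e^{2\Gamma|t|},
\]
because $\tilde F\leq e^\Gamma$ and $\|\tilde F\|_1\leq1$ for the Gaussian measure. We have $|t|\leq2\alpha+|t'|$, where $t'$ is a coordinate of a uniform unit vector of $\mathbb R^{d-1}$. Since $k^2/d\asymp L$,
\[
\E_Q\tilde{\mathcal L}^2\leq V:=2\exp\Big(4\Gamma\alpha+\frac{2\Gamma^2}{d-1}\Big)=e^{o(L)} .
\]
The set $\{B:\mathcal L_2(B\mid v)>LV\}$ has $Q$-measure at most $1/(LV)$. By Cauchy--Schwarz, its mass under $\tilde{\mathcal L}\,dQ$ is at most $L^{-1/2}$. With \eqref{good}, this gives $\mathcal L_2\leq LV=e^{o(L)}$ w.h.p. Together with Step 4, this proves \eqref{goal}.\qed

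\end{document}
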